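# Chaos in temperature in the Sherrington–Kirkpatrick model: an eighth-power law for the averaged overlap distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the sample average of the two-temperature overlap distribution of the zero-field Sherrington–Kirkpatrick model is not governed by the free-energy cost of the overlap. For small fixed $q$ and large $N$, overlaps exceeding $q$ have weight $\exp[-\Theta(q^7)N]$ in a typical sample, but $\exp[-\Theta(q^8)N]$ on average. The result holds for two subcritical temperatures at which an explicit coefficient of the Parisi solution takes different values. We verify this condition, for instance, when one temperature is fixed and the other is close enough to the critical one.

## I. INTRODUCTION

In a large sample of the Sherrington–Kirkpatrick (SK) model, equilibrium configurations at two different temperatures are almost orthogonal. This is chaos in temperature. How often does it fail?

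For $a,b\in\mathbb R^N$ write $(a,b)=N^{-1}\sum_n a_nb_n$ and $\|a\|^2=(a,a)$. The Hamiltonian is
$$H(\sigma)=Ne(\sigma)=\frac1{\sqrt{2N}}\sum_{n,n'}g_{nn'}\sigma_n\sigma_{n'},\qquad \sigma\in\{\pm1\}^N,$$
with independent standard Gaussian couplings. Fix inverse temperatures $\beta_1,\beta_2>1$, with partition functions $Z_1,Z_2$, and put
$$Z(u)=\sum_{(\sigma^1,\sigma^2)=u}e^{\beta_1H(\sigma^1)+\beta_2H(\sigma^2)},\qquad \Pi_N(q)=\sum_{|u|\ge q}\frac{Z(u)}{Z_1Z_2}.$$
Thus $\Pi_N(q)$ is the tail of the overlap distribution in a given sample. We give free energies the sign of $\log Z$. Let $F_i=\lim N^{-1}E\log Z_i$ and $F(u)=\lim N^{-1}E\log Z(u_N)$, for attainable overlaps $u_N\to u$. The second limit exists by [13], and flipping a small fraction of the spins shows that it is continuous. The cost of the constraint is $\Delta F(u)=F_1+F_2-F(u)$.

By a replica expansion in $\tau_i=1-1/\beta_i$, Rizzo and Crisanti [1] found
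$$\Delta F(q)\simeq\tfrac{12}{35}|q|^7(\tau_1-\tau_2)^2. \tag{1}$$
They compared $\exp[-N\Delta F(q)]$ with the simulations of [2]. That expression describes a typical sample, whereas simulations report an average over samples. We show that the two have different exponents.

Let $\Phi(t,y)$ solve the Parisi equation (3) with the zero-field order parameter. With derivatives taken in $y$, define
$$B(\beta)=\Phi^{(6)}(0,0)\big/\Phi^{(4)}(0,0)^2 .$$

**Theorem.** *Let $\beta_1,\beta_2>1$ and $B(\beta_1)\ne B(\beta_2)$. There are $c,C,q_0>0$, depending on the temperatures, such that for every $0<q<q_0$ and all large $N$,*
$$e^{-Cq^8N}\le \tfrac12P\big(\Pi_N(q)\ge\tfrac12\big)\le E\,\Pi_N(q)\le e^{-cq^8N}. \tag{2}$$
*On the other hand, $e^{-Cq^7N}\le\Pi_N(q)\le e^{-cq^7N}$ with probability tending to one.*

We also prove that $B=4-6\tau+O(\tau^2)$. The hypothesis therefore holds near the critical point when $|\tau_1-\tau_2|\ge C\max_i\tau_i^2$. It also holds for every fixed $\beta_1>1$ when $\beta_2>1$ is close enough to $1$.

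The cost $\Delta F$ has been studied with coupled replicas in [1,3–5]. Chaos in temperature was proved for generic even models by Panchenko [8], and for the SK model by Aronow and Lopatto [9]. These theorems concern the limit of the overlap. The fraction of non-chaotic samples was studied numerically in [6,7], and Billoire [7] stressed that its rate is a different object from $\Delta F$. To our knowledge the exponent 8 has not been obtained before. The exponent 7 is the prediction of [1], which we derive along the way.

Both sides of (2) use the log-concavity of the law of the disorder once the sampled configurations are pinned. Pinning and Prékopa's theorem were applied to SK free-energy fluctuations in [11]; see also [12]. We also rely on Lopatto's proof of full replica symmetry breaking [10] and on the generalized TAP theory of Chen, Panchenko and Subag [14].

Below, $c$ and $C$ depend only on the temperatures, and "w.h.p." means with probability tending to one. We use Gaussian concentration of free energies freely. We also use that $(g+g^T)/\sqrt{2N}$ has norm at most $3$ outside an event of probability $e^{-cN}$, so that $e$ is Lipschitz on the cube.

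## II. THE VARIATIONAL EQUATIONS

### A. A single system

For a nondecreasing right-continuous $\gamma\ge0$ with $\gamma(1)=\beta$, let
$$\partial_t\Phi+\tfrac12\big(\Phi''+\gamma(t)\Phi'^2\big)=0,\qquad \Phi(1,y)=\beta^{-1}\log2\cosh\beta y. \tag{3}$$
The solution is even, and $c\cosh^{-2}\beta y\le\Phi''\le\beta$. Its $y$-derivatives are bounded uniformly in $\gamma$ and depend continuously on $\gamma\in L^1$ [10,16]. Put $\Lambda(t,m)=\inf_y[\Phi(t,y)-my]$. Then $\beta\Lambda(1,m)$ is the entropy of a spin of mean $m$.

We need two minimization problems:
$$f(h)=\min_\gamma\Big[\Phi(0,h)-\tfrac12\int_0^1t\gamma\,dt\Big],\qquad 
\mathcal T(m)=\min_\gamma\Big[E\Lambda(s,m)-\tfrac12\int_s^1t\gamma\,dt\Big].$$
In the *field problem*, $\beta f(h)$ is the free energy in a field $h$ [15]. In the *cluster problem*, $m\in[-1,1]$ is a random variable with $Em^2=s$, and $\mathcal T$ is continuous in its law [14]. For a vector $m$ we use the empirical law of its coordinates.

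Start the diffusion $dX=\gamma\Phi'(t,X)dt+dW$ from $X_s=y$. In the field problem $(s,y)=(0,h)$. In the cluster problem, with $|m|<1$, $y$ solves $\Phi'(s,y)=m$. Let $M^*,U,V,A$ be the first four derivatives of $\Phi$ along $X$. Then
$$\begin{aligned}dM^*&=U\,dW,& dU&=-\gamma U^2dt+V\,dW,\\ dV&=-3\gamma UV\,dt+A\,dW,& dA&=-\gamma(4UA+3V^2)dt+\Phi^{(5)}dW.\end{aligned} \tag{4}$$
Put $\Gamma(t)=E(M_t^*)^2$. For a minimizer, the measure $d\gamma$, including an atom $\gamma(s)$ at $s$, is carried by the minima on $[s,1]$ of $G(t)=\int_t^1(\Gamma(r)-r)dr$ [17]. This applies to the cluster problem too, because its minimizer also minimizes $E\Phi(s,y)-\frac12\int_s^1t\gamma$ with $y$ frozen.

In zero field the support is $[0,q_{EA}]$ and $\gamma(0)=0$ [10, Theorem 1.1]. Hence $\Gamma(t)=t$ and $EU^2=1$ on this interval, and $\Phi''(0,0)=1$. On $[q_{EA},1]$, $\Gamma'$ is strictly decreasing and then strictly increasing, either part being possibly empty [10, Corollary 5.6]. Since $\Gamma(1)<1$, it follows that
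$$\Gamma(t)<t\quad\text{for }t>q_{EA}. \tag{5}$$

We use the martingale form of the functional [16,18]. For a $[-1,1]$-valued martingale $M$, in a filtration in which $W$ is a Brownian motion with $W_s=0$, let
$$\mathcal L(M)=E[M_1W_1+\Lambda(1,M_1)]+\tfrac12\int_s^1\gamma\,(EM_t^2-t)\,dt .$$

**Lemma 1.** *For every $\gamma$ and every initial field $y$,*
$$\mathcal L(M)+E[yM_s]\le E\Phi(s,y)-\tfrac12\int_s^1t\gamma\,dt-cE(M_1-M_1^*)^2,$$
*with equality at $M^*$. The same holds with any earlier final time in place of $1$.*

*Proof.* Let $Y_t=y+W_t+\int_s^t\gamma M$ and $\delta_t=M_t-\Phi'(t,Y_t)$. Itô's formula and the martingale property give
$$E\Phi(1,Y_1)=E\Phi(s,y)+\tfrac12\int\gamma E(M^2-\delta^2),\qquad EM_1Y_1=E[yM_s+M_1W_1]+\int\gamma EM^2 .$$
Since $\Phi''\le\beta$, we have $M_1Y_1+\Lambda(1,M_1)\le\Phi(1,Y_1)-\delta_1^2/2\beta$. So the deficit is at least $E\delta_1^2/2\beta+\frac12\int\gamma E\delta^2$. By Gronwall's lemma $|Y_1-X_1|\le C\int\gamma|\delta|$, so the deficit controls $E(M_1-M_1^*)^2$. ∎

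Take for $M$ the zero-field martingale from a time $s\le q_{EA}$ onward. By the lemma, $\mathcal T(M_s^*)\ge\min_\gamma\mathcal L(M^*)$. The condition on $G$ shows that the zero-field $\gamma$ attains this minimum. Hence
$$\int_0^sEU_t\,dt+\mathcal T(M^*_s)\ge f(0). \tag{6}$$

### B. The solution near the origin

Let $a=-\frac12\Phi^{(4)}(0,0)$, computed in zero field.

**Lemma 2.** *(a) In zero field, $a>0$ and $\Phi''(0,y)$ is strictly decreasing in $|y|$.*

*(b) There is $t_0>0$ with the following property. Take a cluster problem with $s$ small, or a field problem with $h\neq0$ small, and let $t_-$ be the bottom of the support of $d\gamma$. In the first case $t_-=s$; in the second, $t_-\to0$ as $h\to0$. On $[t_-,t_0]$,*
$$\Gamma(t)=t,\quad EU^2=1,\quad EV^2\le Ct,\quad\gamma=\frac{EV^2}{2EU^3},\quad \gamma'=2a^2+o(1),\quad|\gamma''|\le Ct, \tag{7}$$
*where $o(1)$ refers to $t,s,h\to0$.*

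*Proof.* (a) The function $-\Phi'''$ solves a linear parabolic equation with drift $\gamma\Phi'$ and potential $3\gamma\Phi''\ge0$. It vanishes at $y=0$ and is positive for $t=1$, $y>0$. By Feynman–Kac,
$$-\Phi'''(0,y)\ge E_y\big[-\Phi'''(1,X_1);\ X>0\text{ on }[0,1]\big]>0 .$$
The Girsanov density $\exp\int\gamma\,d\Phi$ is bounded below on bounded paths, because $\gamma$ has bounded variation. So the right side is at least $cy$ for small $y$.

(b) Both functionals converge uniformly in $\gamma$ to the zero-field one; for clusters use $|\Lambda(s,m)-\Phi(0,0)|\le C(|m|+s)$. By uniqueness [16] the minimizers converge too. Thus $t_-\to0$, and the support meets $(t_0,2t_0)$.

We exclude gaps by a local version of the argument of [10]. Where $\gamma$ is constant, (4) gives
$$\Gamma''=E[V^2-2\gamma U^3],\qquad \Gamma'''=E[A^2-12\gamma UV^2+6\gamma^2U^4].$$
For $t\le2t_0$ with $t_0$ small, the last expression is close to $4a^2>0$. At both ends of a gap in the support, $\Gamma(t)=t$ and $\Gamma'\le1$. So $\Gamma'$ would be strictly convex, with mean $1$ and end values at most $1$, which is impossible. In the cluster problem $\Gamma(s)=s$. If $t_->s$, then $\Gamma'$ would increase strictly on $(s,t_-)$ to a value at most $1$, which is again impossible.

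Hence $\Gamma(t)=t$ on $[t_-,t_0]$. Two differentiations give the formula for $\gamma$. A third gives
$$2\gamma'EU^3=E[A^2-12\gamma UV^2+6\gamma^2U^4].$$
Each odd derivative of $\Phi$ is bounded by $C|\Phi'|$, so its mean square is $O(t)$. Also $EU^3\ge1$. After one more differentiation, every term contributing to $\gamma''$ contains either $\gamma$ or two odd derivatives. ∎

### C. Clusters and coupled systems

For a probability $\nu$ on configurations, let $\mathcal F(\nu)=\beta\nu(e)+N^{-1}\mathrm{Ent}(\nu)$. For pairs use the energy $\beta_1e(\sigma^1)+\beta_2e(\sigma^2)$. Call $\nu$ *$\delta$-centred at $m$* if
$$\big\|\nu[(\sigma-m)(\sigma-m)^T]\big\|_{HS}\le\delta N .$$
This implies $\nu[(\sigma-m,b)^2]\le\delta\|b\|^2$ for every vector $b$. Put $\mathcal A(m)=e(m)+\mathcal T(m)$.

Consider $n$ replicas whose overlaps with $m$ and with each other are constrained to be close to $\|m\|^2$. Theorem 1 of [14] says that, for large $n$ and small tolerances, their free energy per replica is w.h.p. close to $\beta\mathcal A(m)$, uniformly in $m\in[-1,1]^N$. It has two consequences.

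* **(T1)** For each $\delta>0$, w.h.p. every $m$ admits a $\delta$-centred $\nu$ with $\mathcal F(\nu)\ge\beta\mathcal A(m)-\delta$. Take a marginal of the constrained Gibbs measure.
* **(T2)** For each $\eta>0$ there is $\delta>0$ such that, w.h.p., every $\nu$ that is $\delta$-centred at some $m$ has $\mathcal F(\nu)\le\beta\mathcal A(m)+\eta$. Indeed $\nu^{\otimes n}$ is concentrated on the constraint.

Next we state Guerra's bound for vector spins [13, Lemma 2]. Its proof allows the spin values and weights to depend on the site. Let $\rho_n$ take finitely many bounded values in $\mathbb R$ or $\mathbb R^2$, and put
$$H(\rho)=(2N)^{-1/2}\sum g_{nn'}\rho_n\cdot\rho_{n'},\qquad R(\rho,\rho')=N^{-1}\sum\rho_n\rho_n'^T .$$
Let $Y$ be a continuous Gaussian martingale whose covariance $Q$ increases from $0$ to $D$. Let $x\in[0,1]$ be nondecreasing along this path. Then
$$\frac1NE\log\sum_{|R(\rho,\rho)-D|\le\zeta}e^{H(\rho)+\sum\varphi_n(\rho_n)}\le C\zeta+\frac1N\sum_n\sup\Big\{E[\rho_n\cdot Y_{\rm end}+\varphi_n(\rho_n)]+\mathrm{Ent}(\rho_n|Y)+\tfrac12\int x\,\langle EMM^T-Q,dQ\rangle\Big\}. \tag{8}$$
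The supremum is over conditional laws of $\rho_n$ given $Y$, and $M$ is the martingale of conditional means. We have rewritten the solution of the Parisi equation by the computation of Lemma 1. The maximizer is the Gibbs law of $\rho_n$ in the field $Y_{\rm end}$ plus a bounded drift.

For pairs we take $\rho^i_n=\sqrt{\beta_i}(\sigma_n^i-m_n^i)$ and $Y^i=\sqrt{\beta_i}W^i$. We regard the site as random and write $M^i$ for the conditional mean of $\sigma^i$. If $m=0$, or if $M^i$ starts at $m^i$, the integral term in (8) is
$$\tfrac12\sum_{i,j}\beta_i\beta_j\int x\,\big[E(M^i-m^i)(M^j-m^j)-EW^iW^j\big]\,d\langle W^i,W^j\rangle. \tag{9}$$
Call a stretch of the path *free* if the $W^i$ move independently and time $t$ of system $i$ is run at $x=\gamma_i(t)/\beta_i$. There (9) equals the corresponding part of $\sum_i\beta_i\mathcal L_i(M^i)$. The energy and entropy terms of (8) are at most those of this sum.

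## III. THE CASE OF A TYPICAL SAMPLE

Until the end of Section V we assume $B(\beta_1)\ne B(\beta_2)$. Since $Z(u)=Z(-u)$, we may take $u>0$.

### A. The cost of the constraint inside a cluster

For the averaged distribution we need more than $\Delta F(u)\ge cu^7$. The same cost must be paid inside every cluster whose centre is near the origin.

**Proposition 3.** *There are $c,\varepsilon,u_0>0$ with the following property. If $u_N\to u\in(0,u_0]$, then for some $\delta>0$, w.h.p.,*
$$\mathcal F(\nu)\le\beta_1\mathcal A_1(m^1)+\beta_2\mathcal A_2(m^2)-cu^7$$
*for every $\nu$ on $\{(\sigma^1,\sigma^2)=u_N\}$ whose marginals are $\delta$-centred at their means $m^i$, with $\|m^i\|^2\le\varepsilon u$. Moreover $\Delta F(u)\ge cu^7$.*

*Proof. Step 1: reduction to a fixed centre.* We follow the concentration argument of [14]. Round the means towards zero to the grid $\zeta\mathbb Z\cap[-1+\zeta,1-\zeta]$. At each grid point, let $\mathcal S$ be the supremum of
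$$\mathcal F(\nu)-\sum_i\beta_ie(m^i)=\sum_i\beta_i\nu[e(\sigma^i-m^i)]+N^{-1}\mathrm{Ent}(\nu)$$
over the admissible $\nu$ whose means round to that point. This is a $C\delta N^{-1/2}$-Lipschitz function of $g$. There are at most $(C/\zeta)^{2N}$ grid points. So for $\delta$ small in terms of $\zeta$, w.h.p. $\mathcal S\le E\mathcal S+\zeta$ at all of them.

Now let $m$ denote the grid point. By the Gibbs variational principle, $E\mathcal S$ is bounded by (8) with any linear weights $\varphi_n=y_n\cdot\rho_n$, up to an error $C\zeta(1+\max|y_n|)$. Choose $y_n$ to minimize the $n$-th supremum. The optimal martingales then start at $m^i$. The form of the maximizer gives $|y_n|\le C\log(1/\zeta)$, so the error vanishes with $\zeta$.

It remains to find a path for which (8) is at most $\sum\beta_i\mathcal T_i(m^i)-cu^7$. For $m=0$ we have $y_n=0$, and the same path bounds $F(u)$ directly.

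*Step 2: the path.* Let $s_i=\|m^i\|^2$, and let $\gamma_i$ be the cluster minimizers. As in the ansatz of [4], the two systems advance together at different speeds. Define $v_i$ by $v_i^4\gamma_i'(s_i)=2$, so that $v_i\to a_i^{-1/2}$ as $u\to0$. Put
$$\hat\beta_i=\beta_iv_i^2,\qquad\hat\gamma_i(r)=v_i^2\gamma_i(s_i+v_i^2r),\qquad \ell=\frac{u-(m^1,m^2)}{v_1v_2}\asymp u .$$
By (7), $\hat\gamma_i'=2+O(u^2)$ on $[0,\ell]$. On this interval take $W^i=v_iW_r$ for a single Brownian motion $W$, with $x=\hat\gamma_1(r)/(\hat\beta_1+\hat\beta_2)$. The rest of the path is free. For small $\varepsilon$ the parameter $x$ is nondecreasing, because $\hat\gamma_i(0)\le C\varepsilon u$.

Let $K_i=(M^i-m^i)/v_i$ and $\hat\beta=\hat\beta_1\hat\beta_2/(\hat\beta_1+\hat\beta_2)$. We have
$$\frac{(\hat\beta_1K_1+\hat\beta_2K_2)^2}{\hat\beta_1+\hat\beta_2}=\hat\beta_1K_1^2+\hat\beta_2K_2^2-\hat\beta(K_1-K_2)^2 .$$
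By (9), the bound is therefore at most
$$\sum_i\beta_i\mathcal L_i(M^i)+\frac{\hat\beta_2}2\int_0^\ell(\hat\gamma_1-\hat\gamma_2)(EK_2^2-r)\,dr-\frac{\hat\beta}2\int_0^\ell\hat\gamma_1E(K_1-K_2)^2dr. \tag{10}$$
Put
$$d^2=\sum_iE(M_1^i-M_1^{i*})^2,\qquad \Omega=\max_{[0,\ell]}|\hat\gamma_1-\hat\gamma_2|,\qquad\chi(r)=E(U_1-U_2)^2 .$$
By Lemma 1 the first term of (10) is at most $\sum\beta_i\mathcal T_i-cd^2$. Comparison with $M^{i*}$ gives
$$|EK_2^2-r|\le C(\sqrt u\,d+d^2),\qquad E(K_1-K_2)^2\ge\tfrac12\int_0^r\chi-Cd^2 .$$
Using $r\le\hat\gamma_1\le Cu$ and maximizing over $d$, we bound (10) by
$$\sum_i\beta_i\mathcal T_i(m^i)+Cu^3\Omega^2-c\int_0^\ell r\int_0^r\chi(r')\,dr'dr. \tag{11}$$

*Step 3: two lower bounds on $\chi$.* Let $\mathrm{He}=W_r^4-6rW_r^2+3r^2$, so that $E\,\mathrm{He}^2=24r^4$. By the Cameron–Martin formula, $E[U_i\,\mathrm{He}]$ is the fourth derivative at $\theta=0$ of $EU_i$ when $W$ is given the drift $\theta$. Differentiating the diffusion gives $\partial_\theta X=v_ir+O(r^2)$, and $\partial_\theta^nX=O(r^{n+1})$ for $n\ge2$. Hence, as $u\to0$,
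$$E[U_i\,\mathrm{He}]=r^4\big(v_i^4E\Phi_i^{(6)}+O(r)\big)=r^4\big(4B(\beta_i)+o(1)\big).$$
By Cauchy–Schwarz,
$$\chi(r)\ge\tfrac23\big(B(\beta_1)-B(\beta_2)+o(1)\big)^2r^4. \tag{12}$$

The second bound absorbs $\Omega$. Let $\Sigma=\chi+E(v_1V_1-v_2V_2)^2$. By (7), $\hat\gamma_i(0)=E(v_iV_i)^2/2EU_i^3$, where $EV_i^2\le C\varepsilon u$. Subtracting these two formulas gives
$$\Omega^2\le C\varepsilon u\,\Sigma(0)+Cu^6 .$$
Equations (4) give $\Sigma'\ge-C\Sigma-2\Omega^2$ and $\chi'\ge\Sigma-C\chi-\Omega^2$. For small $u$ it follows that $\chi(r)\ge\frac r4\Sigma(0)-Cu^7$.

Average this bound with (12). The last term of (11) is then at most $-cu^7-cu^4\Sigma(0)$. The middle term is at most $C\varepsilon u^4\Sigma(0)+Cu^9$. Taking $\varepsilon$ and $u_0$ small finishes the proof. ∎

### B. An explicit pair of clusters

We use state evolution in the following form. Let $z_1,\dots,z_n$ be independent standard Gaussians. Let $\xi_1,\dots,\xi_n$ be orthonormal in $L^2$, with $\xi_j$ a function of $z_1,\dots,z_{j-1}$ and of independent auxiliary randomness. Then any finite family of $[-1,1]$-valued variables $m=\sum c_j\xi_j$ is realized by random vectors in the cube. Their joint empirical law converges to the law of the family, and
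$$e(m)\to E\Big[m\sum_jc_jz_j\Big]. \tag{13}$$
For Lipschitz $\xi_j$ this follows from [19, Proposition 2.1], because the coupling matrix sends $\xi_j$ to $z_j+\sum_{l<j}E[\xi_jz_l]\xi_l+o(1)$. The general case follows by $L^2$ approximation and truncation.

**Proposition 4.** *For small $u$, $\Delta F(u)\le Cu^7$.*

*Proof.* We run two correlated copies of Montanari's incremental scheme [19]. Let $W,W'$ be independent Brownian motions. Put $v_i=a_i^{-1/2}$ and $\alpha=u$. Drive the two zero-field diffusions, at times $v_i^2r$, by $v_i\hat W^i_r$, where
$$\hat W^1=W,\qquad \hat W^2=W\cos\alpha+W'\sin\alpha .$$
From (4), successively and in $L^2$,
$$v_i^2A_i=-2+O(r),\qquad v_iV_i=-2\hat W^i+O(r^{3/2}),\qquad U_i=1+r-(\hat W^i)^2+O(r^2).$$
Thus $0\le1-EU_1U_2=\frac12E(U_1-U_2)^2\le Cu^4$ for $r\le Cu$. Stop at the time $\ell\asymp u$ at which $EM^{1*}M^{2*}=u$, and call the final values $m^1,m^2$.

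Cut $[0,\ell]$ into short steps. The increments of the martingales $M^{i*}/v_i$ over different steps are orthogonal. Within one step the two increments have the norm of a Brownian increment, and form an angle $\alpha'$ with $0\le\cos\alpha-\cos\alpha'\le Cu^4$. Hence $0\le\alpha'-\alpha\le Cu^3$.

Orthonormalize these two increments, in order, to obtain two of the $\xi_j$. As the corresponding $z_j$ take the normalized increments of $W,W'$ over the next step. The first step and the Brownian bridges are auxiliary randomness. As the mesh tends to zero, (13) gives
$$e(m^1)\to v_1^2\int_0^\ell EU_1\,dr,\qquad e(m^2)\to v_2^2\int_0^\ell\cos(\alpha'-\alpha)\,EU_2\,dr .$$
By (6), $\sum\beta_i\mathcal A_i(m^i)\ge F_1+F_2-Cu^7-o(1)$. The product of the measures supplied by (T1) has its overlap concentrated near $u$. This gives the lower bound on $F(u)$. ∎

### C. Large overlaps

**Proposition 5.** *$\Delta F(u)>0$ for every $u\ne0$.*

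*Proof.* Work at $\beta=\beta_1$. Call a sequence of random vectors $m$ *optimal* if $\mathcal A(m)\to f(0)$ in probability. By (T1), $\max\mathcal A\le f(0)+o(1)$. We show that optimal vectors can be joined to $0$ through optimal vectors, which reduces the claim to small overlaps.

*Step 1: the empirical law.* Let $\varphi$ be Lipschitz. Apply (8) on $[0,s]$ to scalar spins $\sqrt{\beta'}m_n$ on a fine grid, with $x=\gamma/\beta'$ and weights $\beta'(\Lambda(s,\cdot)+\theta\varphi)$, and let $\beta'\to\infty$. By Lemma 1, w.h.p. every $m$, with $s=\|m\|^2$, satisfies
$$\mathcal A(m)+\theta\Big(\frac1N\sum_n\varphi(m_n)-E\varphi(M^*_s)\Big)\le f(0)+C_\varphi\theta^2+o(1).$$
So the empirical law of an optimal vector approaches that of $M_s^*$. In particular $\Gamma(s)-s\to0$, and $s\le q_{EA}+o(1)$ by (5).

*Step 2: chains.* Let $\Theta(g,m)$ be the supremum of $\min_j\mathcal A(m_j)$ over finite chains $m=m_0,\dots,m_L=0$ in the cube, with steps at most $u_0/4$. It is $N^{-1/2}$-Lipschitz in $g$. Two optimal vectors at distance $o(1)$ have the same $\Theta$ up to $o(1)$. We claim that $\Theta(g,m)\to f(0)$ for every optimal $m$.

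For $s\le q_{EA}$ in $N^{-1}\mathbb N$, let $\mathcal O_s$ be the orbit, under permutations and sign changes, of the vector of quantiles of $M_s^*$. Let $\pm m_s(g)$ maximize $e$ on $\mathcal O_s$. By symmetry, $\Theta(g,m_s(g))$ has the law of $\Theta(g,m)$ for a fixed $m\in\mathcal O_s$, with $g$ conditioned on the convex cone where $m$ is a maximizer. Gaussian concentration survives conditioning on a convex set. So there are numbers $\theta_{N,s}$ with
$$P\big(|\Theta(g,m_s(g))-\theta_{N,s}|>\eta\text{ for some }s\big)\le CNe^{-\eta^2N/2}. \tag{14}$$

Let $m$ be optimal. By Step 1 we may assume $m\in\mathcal O_s$ for a random $s$. Since $\mathcal T$ is constant on the orbit, $e(m)\ge\max_{\mathcal O_s}e-o(1)$. With an independent copy $\tilde g$ of the disorder, put
$$g''=\sqrt{1-\theta^2}\,g+\theta\tilde g,\qquad g'=g''+\frac{\theta\eta}{2}\,\frac{mm^T}{\sqrt{2N}},$$
where $\theta\to0$ slowly. The shift of $\tilde g$ has likelihood ratio at most $e^{\eta^2N/4}$ w.h.p. Hence $g'$ avoids the event in (14) w.h.p.

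The disorder $g''$ is standard, so by concentration $m$ is within $o(\theta)$ of its maximum on $\mathcal O_s$. Passing to $g'$ adds $\frac{\theta\eta}4(\cdot,m)^2$ to $e$. This forces $m_s(g')=\pm m+o(1)$. As $\eta$ is arbitrary, $\Theta(g,m)-\theta_{N,s}\to0$.

The scheme of Section III B, for one system, realizes $M_s^*$ together with finitely many earlier values $M_t^*$. All of these are optimal by (6), and they form a chain. Hence $\theta_{N,s}\to f(0)$ uniformly in $s$, which proves the claim.

*Step 3.* Suppose $\Delta F(u)=0$ for some $u>u_0$, and sample a pair from the constrained Gibbs measure. Let $\nu$ be the law of $\sigma^1$ given $\sigma^2$ and a random set of $o(N)$ spins of $\sigma^1$. By the pinning lemma [20], the set can be chosen so that $\nu$ is w.h.p. $o(1)$-centred at its mean $m$. Note that $(m,\sigma^2)=u_N$.

The chain rule for entropy and $\Delta F(u)=0$ give $\mathcal F(\nu)\to F_1$. By (T2), $m$ is optimal. Its chain contains an optimal $m'$ with $|(m',\sigma^2)-u_0/2|\le u_0/4$. Resample $\sigma^1$ from the measure given by (T1) at $m'$. The new joint law has free energy $F_1+F_2-o(1)$. Thus $\Delta F$ vanishes somewhere in $[u_0/4,3u_0/4]$, contradicting Proposition 3. ∎

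In probability, $N^{-1}\log\Pi_N(q)\to-\min_{|u|\ge q}\Delta F(u)$. Propositions 3–5 therefore prove the statement about typical samples.

## IV. THE COUPLED SOLUTION AT SMALL $x$

The saddle point of the constrained system is not known explicitly. We need only one property of it: the order parameter is $O(x)$, uniformly for small $u$.

Let $\rho=(\sqrt{\beta_1}\sigma^1,\sqrt{\beta_2}\sigma^2)$, and let $D$ be the value of $R(\rho,\rho)$ at overlap $u$. Take $k$ a power of two, $x_j=j/k$, and matrices $0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_{k-1}$. Let $z_j$ be independent Gaussians of covariance $Q_j-Q_{j-1}$, and $y_j=z_0+\dots+z_j$. Define
$$\psi_{k-1}(y)=\log\sum_{\sigma^1,\sigma^2=\pm1}e^{\rho\cdot y-\frac12\rho\cdot Q_{k-1}\rho+\lambda\sigma^1\sigma^2},\qquad\psi_{j-1}(y)=x_j^{-1}\log Ee^{x_j\psi_j(y+z_j)},$$
with a plain expectation for $j=0$. Put
$$\mathcal P=\psi_{-1}(0)-\lambda u+\tfrac14|D|^2+\frac1{4k}\sum_j|Q_j|^2 .$$
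This is a discrete form of the functional of [1]. It is coercive, and $\min_{\lambda,Q}\mathcal P\to F(u)$ as $k\to\infty$ by [13, Theorem 2 and Lemma 2]. Fix a minimizer.

Let $\Gamma_j$ be the mean of $\nabla\psi_j\nabla\psi_j^T(y_j)$ under the density $\prod_le^{x_l(\psi_l-\psi_{l-1})}$. Integration by parts gives
$$\partial\psi_{-1}(0)/\partial Q_j=-\Gamma_j/2k,\qquad \partial\mathcal P/\partial Q_j=(Q_j-\Gamma_j)/2k. \tag{15}$$
The $\Gamma_j$ are second moments of a martingale, so they increase. The direction $\Gamma-Q$ is therefore admissible, and minimality forces $Q_j=\Gamma_j$.

We now connect this solution with the finite system. Let $\mathcal C$ be the set of pairs with overlap $u_N\to u$. Give each site an independent copy of the fields, and set
$$\mathcal H(\rho)=\sqrt t\,H(\rho)+\sqrt{1-t}\sum_n\rho_n\cdot y_{k-1,n},\qquad\Psi_{k-1}=\log\sum_{\mathcal C}e^{\mathcal H},\qquad\Psi_{j-1}=x_j^{-1}\log E_{z_j}e^{x_j\Psi_j}.$$
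Let $\omega$ be the standard Gaussian vector that generates $g$ and the fields. Summation by parts shows that
$$e^{\mathcal H(\rho)-\Psi_{k-1}}\prod_{j\ge1}e^{x_j(\Psi_j-\Psi_{j-1})}=\exp\Big[\mathcal H(\rho)-\frac1k\sum_{j=0}^{k-1}\Psi_j\Big]. \tag{16}$$
This is the density of a probability $\tilde P$ on pairs $(\omega,\rho)$. Under $\tilde P$, $g$ is still standard and each field acquires a bounded drift. Let $\nu_j$ be the law of $\rho$ given $g,z_0,\dots,z_j$. Guerra's sum rule [13,15] reads
$$\frac1{4k}\sum_j\int_0^1\tilde E\,\nu_j^{\otimes2}|R-Q_j|^2\,dt\le\mathcal P-F(u)+o(1).$$

For fixed $u$, let $N\to\infty$ and then $k\to\infty$. We can choose $t\to1$ so that, in $L^1(\tilde P)$ and on average over $j$,
$$\nu_j^{\otimes2}|R-Q_j|^2\to0,\qquad\Psi_j/N\to F(u),\qquad\mathcal F(\nu_j)\to F(u). \tag{17}$$
The first limit comes from the sum rule. The other two hold because $\max|\mathcal H-H|=o(N)$. For the third we also use that $\nu_j$ is a mixture of Gibbs measures and that entropy is concave.

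The variance of an overlap dominates $N^{-2}\|\mathrm{Cov}\|_{HS}^2$. So the marginals of $\nu_j$ are $o(1)$-centred at their means $m^i$, and $\beta_i\|m^i\|^2=(Q_j)_{ii}+o(1)$.

**Proposition 6.** *There is $C$ such that, for all small $u$ and all $k$ large in terms of $u$, $|Q_j|\le Cx_j$ for $j\ge1$.*

*Proof. Step 1: the quartic term.* Write $(Q_j)_{12}=\sqrt{\beta_1\beta_2}\,p_j$. By (17), the product of the marginals of $\nu_j$ has overlap near $p_j$ and free energy at least $F(u)-o(1)$. Hence $k^{-1}\sum_j\Delta F(p_j)\le\Delta F(u)+o(1)$. By Propositions 4 and 5, $k^{-1}\sum|p_j|\to0$ as $u\to0$.

Formula (15) holds at any initial field. So erasing the off-diagonal entries changes $\psi_{-1}$ by $o(1)$, uniformly in $y$ and $\lambda$. For diagonal $Q$, $\psi_{-1}(0)$ is even and convex in $\lambda$. Its second derivative dominates the mean thermal variance of $\sigma^1\sigma^2$, which is at least $c$ for $|\lambda|\le1$. Minimality then gives $\lambda\to0$.

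Thus $\mathcal P$ is, up to $o(1)$, a sum of two one-system Parisi functionals, and it tends to $F_1+F_2$. By uniqueness of their minimizers, $\psi_{-1}(y)$ approaches $\sum_i\beta_i\Phi_i(0,y_i/\sqrt{\beta_i})$ up to a constant. The derivatives are uniformly bounded, so they converge too. By Lemma 2(a), for small $u$,
$$\nabla^4\psi_{-1}(0)[b,b,b,b]\le-c|b|^4\qquad(b\in\mathbb R^2). \tag{18}$$

*Step 2: a variation.* Fix an even $l$ with $x_l$ below a small constant. Replace $Q_j$ by $\theta Q_j$ for $j<l$, where $0\le\theta\le1$, and call the new moments $\Gamma_j^\theta$. The function $\psi_l$ does not change.

For $j<l$, compare $\psi_j$ with the plain average $\bar\psi_j(y)=E\psi_l(y+y_l-y_j)$. By Duhamel's formula, the derivatives of their difference are $O(x_l|Q_l|)$. Both gradients vanish at $0$. The drift acquired by $y_j$ is $O(x_l|Q_l||Q_j|^{1/2})$ in $L^2$. Expanding $\nabla\bar\psi_j$ in Hermite polynomials therefore gives
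$$\langle\Gamma_j^\theta,Q_j\rangle=\sum_{n\text{ odd}}\theta^n\alpha_{j,n}+O\big(x_l|Q_l||Q_j|^2\big),\qquad\alpha_{j,n}=\frac1{n!}\Big\|E\nabla^{n+1}\psi_l(y_l)\circ(Q_j^{1/2})^{\otimes(n+1)}\Big\|^2 .$$
We have $E\nabla^4\psi_l(y_l)=\nabla^4\psi_{-1}(0)+O(x_l)$. Applying (18) to the top eigenvector of $Q_j$ gives $\alpha_{j,3}\ge c|Q_j|^4$. Since $Q_j=\Gamma_j^1$,
$$\langle\theta Q_j-\Gamma_j^\theta,Q_j\rangle\ge c(\theta-\theta^3)|Q_j|^4-Cx_l|Q_l||Q_j|^2 .$$
By (15), the sum of the left side over $j<l$ is $2k\,d\mathcal P/d\theta$. Its integral over $[0,1]$ is nonpositive by minimality. Hence
$$\sum_{j<l}|Q_j|^4\le Cx_l|Q_l|\sum_{j<l}|Q_j|^2 .$$
Cauchy–Schwarz and monotonicity give $|Q_{l/2}|^2\le Cx_l|Q_l|$. The ratios $r_l=|Q_l|/x_l$ thus satisfy $r_{l/2}^2\le Cr_l$. They are bounded when $x_l$ is of order one, so they stay bounded under repeated halving. Monotonicity covers the remaining indices. ∎

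## V. THE CASE OF RARE SAMPLES

Permutations of the sites and gauge transformations act transitively on $\mathcal C$ and preserve the law of the disorder. Each sum over $\mathcal C$ below can therefore be replaced, inside the expectation, by $|\mathcal C|$ times a single term.

### A. The upper bound

**Lemma 7.** *Let $\omega$ be a standard Gaussian vector. Let $L$ have bounded first and second derivatives, and let $\mu$ be the Gaussian law tilted by $e^{-L}$. Suppose that $\hat L$ is Lipschitz and that, for all $\omega,\omega'$,*
$$\hat L(\omega')\ge L(\omega)+\eta(\omega)+\langle\nabla L(\omega)+r(\omega),\omega'-\omega\rangle .$$
*Then $\log Ee^{-\hat L}\le\log Ee^{-L}-\mu(\eta)+\frac12\mu(|r|^2)$.*

*Proof.* Let $\hat\mu$ be the tilt by $e^{-\hat L}$. Let $(\omega,\omega')$ be the optimal quadratic coupling of $\mu$ and $\hat\mu$. Displacement convexity of the Gaussian relative entropy [21] gives
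$$\mathrm{KL}(\hat\mu)\ge \mathrm{KL}(\mu)-E\langle\nabla L(\omega),\omega'-\omega\rangle+\tfrac12E|\omega'-\omega|^2 .$$
Add the expectation of the hypothesis, and use $\langle r,b\rangle+\frac12|b|^2\ge-\frac12|r|^2$. The claim follows from $-\log Ee^{-L}=\mathrm{KL}(\mu)+\mu(L)$ and the same identity for $\hat L$. ∎

Fix a small $u$ and a pair $\rho\in\mathcal C$. By Proposition 6 we can choose $l$ with $x_l\asymp u$ and $|Q_j|\le\varepsilon u/2$ for $j<l$. We replace the first $l$ terms in the exponent of (16) by the unconstrained free energy:
$$L=\frac1k\sum_j\Psi_j-\mathcal H(\rho),\qquad\hat L=x_l\log(Z_1Z_2)+\frac1k\sum_{j\ge l}\Psi_j-\mathcal H(\rho).$$
By (16) and symmetry, $Ee^{-L}=1/|\mathcal C|$.

For $j\ge l$, the function $\Psi_j$ is convex and so lies above its tangent planes.

For $j<l$ we release the constraint inside the cluster $\nu_j$. By (17), Proposition 3 applies to $\nu_j$ outside an event whose probability, averaged over $j<l$, vanishes. Then (T1) gives a product measure $\hat\nu_j$, $o(1)$-centred at the same means, with
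$$\mathcal F(\hat\nu_j)\ge\mathcal F(\nu_j)+cu^7-o(1).$$
On the exceptional event put $\hat\nu_j=\nu_j$. For any other disorder $g'$, the Gibbs variational principle gives
$$\log(Z_1Z_2)(g')\ge N\mathcal F(\hat\nu_j)+\langle\hat\nu_j(\nabla_gH),g'-g\rangle .$$

The slope of this plane is almost $\nabla\Psi_j$. Indeed $\nabla_g\Psi_j=\sqrt t\,\nu_j(\nabla_gH)$, and the rest of $\nabla\Psi_j$ has squared norm at most $C(1-t)N$. Outside the exceptional event, both $\nu_j(\nabla_gH)$ and $\hat\nu_j(\nabla_gH)$ are within $o(\sqrt N)$ of $(2N)^{-1/2}\sum_i\beta_im^i(m^i)^T$.

Lemma 7 therefore applies with
$$\eta=\frac1k\sum_{j<l}\big(N\mathcal F(\hat\nu_j)-\Psi_j\big),\qquad r=\frac1k\sum_{j<l}\big(\hat\nu_j(\nabla_gH)-\nabla\Psi_j\big).$$
Averaging its conclusion over $\rho\in\mathcal C$ turns $\mu$ into $\tilde P$. We have $\tilde E|r|^2=o(N)$, and $\tilde E\eta\ge N(cx_lu^7-o(1))$ by (17). Hence
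$$\sum_{\rho\in\mathcal C}Ee^{-\hat L}\le e^{-N(cu^8-o(1))}.$$

Summing over $\rho$ and integrating out $z_{k-1},\dots,z_{l+1}$ shows that the left side equals $E\exp x_l(\Psi_l-\log Z_1Z_2)$. By Jensen's inequality in the fields, this is at least $E\big(Z(u_N)^{\sqrt t}/Z_1Z_2\big)^{x_l}$. Outside an event of probability $e^{-cN}$ we have $Z(u_N)^{\sqrt t}\ge Z(u_N)e^{-o(N)}$. Since $Z(u_N)\le Z_1Z_2$ and $x_l\le1$,
$$\limsup_{N\to\infty}\frac1N\log E\frac{Z(u_N)}{Z_1Z_2}\le-cu^8 .$$
This holds along every sequence $u_N\to u>0$ with $u$ below a fixed threshold. Larger overlaps contribute at most $e^{-cN}$, by Proposition 5 and concentration. Summing over the $N+1$ overlaps proves the upper bound in (2).

### B. The lower bound

We first construct samples that are strongly non-chaotic, at the larger cost $q^6$.

**Proposition 8.** *For small $w$ and large $N$ there is $u_N\in[c_1w,Cw]$ such that, with probability at least $e^{-Cw^6N}$,*
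$$Z(u_N)\ge e^{cw^5N}\sum_{|u|<c_1w}Z(u).$$
*Here $c_1>0$ depends only on the temperatures.*

*Proof.* Put $\kappa=1/(1-w^2)$. Add $\kappa\sigma^0_n\sigma^0_{n'}/\sqrt{2N}$ to $g_{nn'}$, with $\sigma^0$ uniform. By [22], the relative entropy per spin of this planted law tends to
$$\sup_{s\ge0}\Big[E\log\cosh(s+\sqrt s\,z)-\frac s2-\frac{s^2}{4\kappa^2}\Big],$$
where $z$ is standard Gaussian. Twice the derivative of the bracket is $E\tanh(s+\sqrt s\,z)-s/\kappa^2$. The expectation is less than $\min(s,1)$ and equals $s-s^2+O(s^3)$. So the supremum is $O(w^6)$.

By the entropy inequality, an event that holds w.h.p. under the planted law has probability at least $e^{-Cw^6N}$ under the original one. Making $u_N$ deterministic costs a factor $N+1$. It thus suffices to work w.h.p. in the planted model. By gauge invariance take $\sigma^0=\mathbf 1$, so that $e$ gains the ferromagnetic term $\frac\kappa2(\sigma,\mathbf 1)^2$.

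*Step 1: small fields.* In the field problem put $\phi_n=\Phi^{(n+1)}(0,h)$. As $h\to0^+$,
$$\phi_0=h\phi_1+O(h^3),\qquad\phi_1\to1,\qquad\phi_2=O(h),\qquad\phi_3\to-2a .$$
For $t\le t_-$ we have $\Gamma(t)=\sum_n t^n\phi_n^2/n!$. The equations $\Gamma(t_-)=t_-$ and $\Gamma'(t_-)=1$ then give
$$h^2\sim\tfrac43a^2t_-^3,\qquad1-\phi_1\sim a^2t_-^2 .$$
Also $EV_{t_-}^2\ge t_-\phi_3^2$, so $\gamma(t_-)\asymp t_-$ by (7).

Let $f^\kappa(h)=f(h)-h^2/2\kappa$. Since $f'(h)=\phi_0$,
$$(f^\kappa)'(h)=h\big(w^2-(c_\beta+o(1))h^{4/3}\big),\qquad c_\beta>0 .$$
For $h$ bounded away from $0$, the zero-field $\gamma$ and Lemma 2(a) give $f(h)-f(0)\le(1-c)h^2/2$. Hence $f^\kappa(h)\le\max f^\kappa-cw^5$ unless $|h|\asymp w^{3/2}$. In that range $t_-\asymp w$. Put $F^\kappa=\sum_i\beta_i\max f_i^\kappa$.

*Step 2: some overlap $O(w)$ attains $F^\kappa$.* Let $h_i$ maximize $f_i^\kappa$. The TAP representation [14, Theorem 2 and Remark 8] holds at every point of the support. It gives $m^i$ with $\|m^i\|^2=t_{-,i}$ and $\mathcal A_i(m^i)+h_i(m^i,\mathbf 1)\to f_i(h_i)$. Take the product of the measures in (T1), and use $\frac\kappa2b^2\ge hb-h^2/2\kappa$. This gives $\max_{|u|\le Cw}N^{-1}\log Z(u)\ge F^\kappa-o(1)$.

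*Step 3: overlaps $|u|<c_1w$ lose $cw^5$.* Fix the two magnetizations, which have polynomially many values, and put $h_i=\kappa(\sigma^i,\mathbf 1)$. The ferromagnetic term becomes $h_i(\sigma^i,\mathbf 1)-h_i^2/2\kappa$. By Step 1 and spin reversal we may assume $h_i\asymp w^{3/2}$. We must show that, in these fields, the constrained free energy is at most $\sum\beta_if_i(h_i)-cw^5$.

Put $\ell=2c_1w$ and $p=u+\ell$. Apply (8) with $m=0$ to the following path.

1. At $x=0$, run $(W^1,W^2)$ to variances $t_{-,i}$ and covariance $p$. This is possible for small $c_1$.
2. At $x=\min_i\gamma_i(t_{-,i})/\beta_i\asymp w$, run $dW^1=-dW^2$ for a time $\ell$.
3. Finish with a free stretch.

By (9), the bound is at most
$$\sum_i\beta_i\big(\mathcal L_i(M^i)+h_iEM^i\big)+Cw\sum_i\int_0^\ell\big|E(M^i)^2-t_{-,i}-r\big|\,dr-x\beta_1\beta_2\int_0^\ell\big(EM^1M^2-p+r\big)dr .$$
At $M=M^*$ the middle term vanishes. The last integrand has derivative $1-EU_1U_2\ge0$, and its initial value is
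$$\sum_n\frac{p^n}{n!}\phi_{n,1}\phi_{n,2}-p\ge cw^3-Cw^2\ell .$$
Moving $M$ to distance $d$ from $M^*$ changes the last two terms by at most $Cw\ell(\sqrt w\,d+d^2)$. By Lemma 1 it lowers the first by at least $cd^2$. The bound is therefore at most
$$\sum_i\beta_if_i(h_i)-cw^4\ell+Cw^3\ell^2 .$$
For small $c_1$ this is what we need. The overlap found in Step 2 must then have modulus at least $c_1w$. ∎

We now interpolate between these samples and the typical ones. Put $q=c_1w$ and $Z_<=\sum_{|u|<q}Z(u)$. For any fixed pair $\rho$ of overlap $u_N$,
$$\Xi(b):=\frac1N\log E\frac{Z(u_N)}{Z(u_N)+e^{Nb}Z_<}=\frac1N\log\Big(|\mathcal C|\;E\frac{e^{H(\rho)}}{Z(u_N)+e^{Nb}Z_<}\Big).$$
The last integrand is jointly log-concave in $(g,b)$. By Prékopa's theorem [23], *$\Xi$ is concave*.

Proposition 4 gives $\Xi(-Cq^7)\ge-o(1)$. Proposition 8 gives $\Xi(cq^5)\ge-Cq^6$. The point $b=q^7$ lies a fraction $O(q^2)$ of the way from the first of these points to the second. Hence $\Xi(q^7)\ge-Cq^8$. Finally,
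$$e^{N\Xi(q^7)}\le P\big(Z(u_N)\ge Z_<\big)+e^{-q^7N},$$
and $Z(u_N)\ge Z_<$ implies $\Pi_N(q)\ge\frac12$. For small $q$ this proves the lower bound in (2) and completes the proof of the Theorem.

## VI. THE NEAR-CRITICAL CASE

It remains to compute $B$ near $\beta=1$. On $[0,q_{EA}]$, equations (4) give $(EU)'=-\gamma$, with $EU_0=1$ and $EU_{q_{EA}}=\beta(1-q_{EA})$. Hence
$$\beta-1=\int_0^{q_{EA}}(\beta-\gamma)\,dt .$$
By [10, Theorem 1.2], $\gamma<(2-\sqrt2)\beta$ below $q_{EA}$, so $q_{EA}=O(\tau)$. On this interval $\gamma=EV^2/2EU^3\le Ct$, uniformly for $\beta\le2$. It follows that $q_{EA}=\tau+O(\tau^2)$.

Up to a constant, $\Phi(q_{EA},y)=\beta^{-1}\log\cosh\beta y$. Its derivatives of orders $4,6,8$ at the origin are $-2\beta^3$, $16\beta^5$ and $-272\beta^7$. Over $[0,q_{EA}]$ the nonlinear term of (3) contributes $O(\tau^2)$. Therefore
$$\Phi^{(4)}(0,0)=-2\beta^3+8\tau+O(\tau^2)=-2+2\tau+O(\tau^2),$$
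$$\Phi^{(6)}(0,0)=16\beta^5-136\tau+O(\tau^2)=16-56\tau+O(\tau^2).$$
This gives $B=4-6\tau+O(\tau^2)$.

## VII. CONCLUSIONS

For subcritical temperatures with $B(\beta_1)\ne B(\beta_2)$, *the averaged overlap tail decays at a rate of order $q^8$, while that of a typical sample decays at a rate of order $q^7$*. The average is carried by exponentially rare samples. On the exponential scale, chaos is thus even harder to see in averaged data than (1) suggests.

We have not shown that $B$ is one-to-one, nor that the averaged rate has a limit. Our constants are not uniform as the temperatures approach each other or the critical point.

We end with two heuristic remarks, which are not proved here. Evaluating the last term of (10) at $M^*$, with equality in (12) and $B\simeq4-6\tau$, reproduces the coefficient $12/35$ of [1]. If each increment of this cost is weighted by the parameter $x\simeq q$ of the coupled system, the averaged rate near the critical point becomes $\frac3{10}q^8(\tau_1-\tau_2)^2$, a quantity of tenth order. Moreover, if (2) extends to overlaps that vanish with $N$, simulations should see the overlap between two temperatures shrink as $N^{-1/8}$ rather than $N^{-1/7}$.
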